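\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{define}{Definition}
\newcommand{\bW}{\bm{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ccom}{C_{\rm com}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\step}[2]{\smallskip\noindent{\bf Step #1:} #2\par\noindent}

\begin{document}
\title{Capacity region of secure list decoding\\ with stochastic encoders}
\author{Claude}
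\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the capacity region of secure list decoding with stochastic
encoders, which Hayashi left open. The region consists of the achievable
triples of message rate, list rate, and equivocation rate when the code must
bind a dishonest sender. Our formula holds for every memoryless channel with a
finite input alphabet and a general output space, and for all bounds
$\epsilon$ and $\delta$ on the verification and binding errors with
$\epsilon+\delta<1$. It needs neither a non-redundancy assumption nor an
auxiliary variable. For the R\'enyi equivocation of each order
$\alpha\in(1,\infty]$, we determine the optimal trade-off with the message rate
when the list rate is unrestricted. We do so for stochastic encoders and, on
non-redundant channels, for deterministic encoders. For vanishing errors, the
capacity region is unchanged when the dishonest sender has a larger input space
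satisfying a separation condition, which every additive noise channel on a
Euclidean space satisfies. The vanishing-error region is also the rate region of
bit-string commitment based on secure list decoding.
\end{abstract}

\section{Introduction}\label{S-intro}
\IEEEPARstart{A}{list} decoder \cite{Elias,Wo} may answer with several
candidates for the transmitted message. Channel noise, which creates this
ambiguity, also makes commitment possible \cite{Cre}. Winter, Nascimento, and
Imai \cite{WNI} showed that the optimal rate of bit-string commitment over a
non-redundant discrete memoryless channel is $\max_P H(X|Y)_P$. Hayashi
\cite{Hay19,Hay} connected the two subjects through secure list decoding. Here
Alice sends a message $M$ over a noisy channel and Bob forms a list. He later
accepts a revealed message exactly when it is in his list. There are three
requirements.
\begin{description}
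\item[(a)] The list contains $M$ with high probability.
\item[(b)] The channel output leaves Bob uncertain about $M$.
\item[(c)] Whatever Alice sends, at most one message has a non-negligible
probability of being in the list.
\end{description}
A code is measured by its message rate $R_1$, its list rate $R_2$, and its
equivocation rate $R_3$. The paper \cite{Hay} found the capacity region for
deterministic encoders. The following problems remained.
\begin{description}
\item[(P1)] For stochastic encoders, the inner and outer bounds differ. The
conclusion of \cite{Hay} poses this case as an open problem.
\item[(P2)] The direct theorem assumes a non-redundant channel, and the converse
theorem assumes vanishing errors.
\item[(P3)] For the R\'enyi equivocation, there is an inner bound but no
matching converse.
\end{description}

Our main result solves (P1). Let the input alphabet be finite, and let $\cX_0$
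be the set of its extreme letters. With vanishing errors, a triple is achievable
by stochastic encoders if and only if some distribution $P$ on $\cX_0$ satisfies
\begin{align}
0\le R_3\le R_2\le R_1\le H(X)_P,\qquad R_1-R_2\le I(X;Y)_P,\qquad
R_3\le H(X|Y)_P. \label{main}
\end{align}
Already for the binary symmetric channel, this region is strictly larger than
the inner bound of \cite{Hay} and strictly smaller than its outer bound. We also
obtain the region for all error bounds with $\epsilon+\delta<1$, so both
restrictions in (P2) are removed for stochastic encoders.

Our second result concerns (P3). For each order $\alpha\in(1,\infty]$, we
determine the stochastic region wherever $R_2\ge\min\{R_1,\Ccom\}$, where
$\Ccom$ is the maximum of $H(X|Y)_P$ over distributions on $\cX_0$. This gives
the complete trade-off between $R_1$ and $R_3$. For non-redundant channels we
also determine this trade-off for deterministic encoders, and we show that the
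inner bound of \cite{Hay} is not optimal. We do not determine the R\'enyi region
for smaller list rates.

Third, we settle the other stochastic cases of \cite{Hay} for the Shannon
equivocation and vanishing errors. These are binding against honest Alice, a
continuous input space for dishonest Alice, and the conversion to bit-string
commitment. The channel assumptions needed there are those of \cite{Hay} or
weaker ones.

The difficulty lies in requirement (c). A stochastic encoder gives each message
a bin of codewords. The obvious decoder accepts a message when the output is
typical with some codeword in its bin. Once the rate of a random bin exceeds
$I(X;Y)_P$, this decoder accepts almost every message, and our codes for the
R\'enyi equivocation use bins of this size. We therefore test a bin by a
function that takes both signs. Its expectation is nonpositive for every word of
extreme letters outside the bin, and is close to one on average inside the bin.
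An outer code turns these expectations into a list decoder.

Several ingredients are known. Binding by minimum distance and separating
functions comes from \cite{WNI,Hay}, and concatenation from \cite{Forney}. Our
hashing estimate is of the type used in R\'enyi privacy amplification
\cite{HT,PB}. The converse uses the smoothing method of Liu, van Handel, and
Verd\'u \cite{LHV}, and conditions on past inputs as in Mrs.\ Gerber's lemma
\cite{WZ}. A trade-off between a fixed error probability and secrecy also occurs
for the wiretap channel \cite{GW}. Later work on commitment includes quantum
channels \cite{HW,Chou}, unstructured noise \cite{WHT}, and Gaussian channels,
for which Colomer et al.\ \cite{CDBW} relate commitment to deterministic
identification. These papers study the commitment rate. We know of no earlier
improvement of the bounds of \cite{Hay} on the three rates.

Section \ref{S-rev} recalls those bounds. Sections \ref{S-ent}--\ref{S-reg}
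prepare the entropies, the problem, and the regions. Sections \ref{S-res} and
\ref{S-cont} state the results for discrete and continuous inputs, and Section
\ref{S-com} applies them to commitment. Sections
\ref{S-conv}--\ref{S-contproof} contain the proofs of the coding theorems.

\section{Review of existing results for secure list decoding}\label{S-rev}
Logarithms are binary. A channel $\bW=\{W_x\}_{x\in\cX}$ is a family of
distributions on a measurable space $\cY$, indexed by a finite set $\cX$. We
leave aside the trivial case in which all $W_x$ are equal. We write $\cP(\cX)$
for the set of distributions on $\cX$, and put $W_P:=\sum_xP(x)W_x$. For a word
$x\in\cX^n$, $W_x$ is the product distribution and $\E_x$ is the expectation
under it. The Shannon capacity is $C(\bW):=\max_PI(X;Y)_P$.

Let $\cX_0\subset\cX$ contain one letter for each extreme point of the convex
hull of $\{W_x\}_{x\in\cX}$, and put
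$\Ccom:=\max_{P\in\cP(\cX_0)}H(X|Y)_P$. We keep the label used in \cite{Hay} for
non-redundancy.
\begin{description}
\item[(W2)] ~$\cX_0=\cX$.
\end{description}
Let $\cC$ be the set of positive triples for which some Markov chain $U-X-Y$
satisfies
\begin{align}
0<R_1-R_2<I(X;Y|U),\qquad R_1<H(X|U),\qquad R_3\le R_1-I(X;Y|U).
\end{align}
Replacing the last condition by $R_3\le H(X|YU)$ defines $\cC^s$. Replacing it
by $R_3<R_1-I_\alpha(X;Y|U)$ defines $\cC_\alpha$. Here $I_\alpha(X;Y|U)$ is the
average over $U$ of Sibson's information
\begin{align}
I_\alpha(X;Y)_P:=\min_Q\frac1{\alpha-1}\log\sum_xP(x)
2^{(\alpha-1)D_\alpha(W_x\|Q)}, \label{sibson}
\end{align}
and $D_\alpha$ is the R\'enyi divergence.

\begin{proposition}[{\cite[Theorem 2 and Corollary 1]{Hay}}]
Let the errors vanish. Under (W2), the closure of the deterministic capacity
region is $\overline{\cC}$, and $\cC_\alpha$ is achievable for the R\'enyi
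equivocation of order $\alpha>1$. The stochastic capacity region against
dishonest Alice is contained in $\overline{\cC^s}$. \hfill$\square$
\end{proposition}

By \cite[Lemma 1]{Hay}, the largest value of $R_3$ in $\overline{\cC_\alpha}$
for a given $R_1$ is
\begin{align}
\gamma_\alpha(R_1):=\max\{R_1-I_\alpha(X;Y|U)\mid H(X|U)=R_1\}. \label{gam}
\end{align}
For $\overline{\cC}$ it is $\gamma_1(R_1)$, defined with $I$ in place of
$I_\alpha$.

\section{Conditional entropies with a general output space}\label{S-ent}
Densities are taken with respect to $\mu:=\sum_xW_x$ and its powers. They are
denoted by lower case letters, and we fix finite versions of them. For
$\alpha\in(1,\infty]$, put $\beta:=1-1/\alpha$. For a finite-valued variable
$M$, Arimoto's conditional entropy \cite{Ari} has the two expressions
\begin{align}
H_\alpha(M|Y)=-\frac1\beta\log\int\|p_{MY}(\cdot,y)\|_\alpha\,\mu(dy)
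=\sup_Q\,-D_\alpha(P_{MY}\|I_M\times Q), \label{ari}
\end{align}
where $\|\cdot\|_\alpha$ is the $\ell^\alpha$ norm and $I_M$ is the counting
measure; see \cite[Section III]{Hay}. It is additive for independent pairs,
nonincreasing in $\alpha$, and at most $H(M|Y)$. The first expression
immediately gives, for every function $f$ and every event $A$,
\begin{align}
H_\infty(M|Y)&\ge\beta H_\alpha(M|Y), \label{E1}\\
H_\alpha(f(M)|Y)&\le H_\alpha(M|Y), \label{E2}\\
H_\alpha(M|Y)&\le H_\alpha(M|Y,A)-\beta^{-1}\log\Pr[A]. \label{E3}
\end{align}
Here $H_\alpha(M|Y,A)$ is computed under the distribution conditioned on $A$.

\section{Problem setting}\label{S-set}
A code of length $n$ has $\sM$ messages and a list size $\sL\le\sM$. Its encoder
assigns a distribution $P_m$ on $\cX^n$ to each message $m$. The encoder is
deterministic when all $P_m$ are point masses. Its decoder consists of
measurable sets $\cD_m\subset\cY^n$ with $\sum_m\one_{\cD_m}\le\sL$, and Bob
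lists $m$ when $Y^n\in\cD_m$. The message $M$ is uniform. The verification error
and the binding error for dishonest Alice are\footnote{The paper \cite{Hay} also
allows lists shorter than $\sL$, but takes $\sL<\sM$. This makes no difference
for vanishing errors. If Bob discards his list whenever it contains all
$\sM\ge2$ messages, $\epsilon_A$ grows by at most the binding error.}
\begin{align}
\epsilon_A&:=\max_m\sum_xP_m(x)\bigl(1-W_x(\cD_m)\bigr),\\
\delta_D&:=\max_{x\in\cX^n}\max_{m\ne m'}\min\{W_x(\cD_m),W_x(\cD_{m'})\}.
\label{dD}
\end{align}
For honest Alice we consider two binding errors:
\begin{align}
\delta_C:=\max_m\sum_xP_m(x)\max_{m'\ne m}W_x(\cD_{m'}),\qquad
\delta_C':=\max_{m\ne m'}\sum_xP_m(x)W_x(\cD_{m'}).
\end{align}
In $\delta_C$ the false message may depend on the word that Alice has drawn, and
in $\delta_C'$ it may not. They are the two natural readings of Condition (C) of
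\cite[Section IV]{Hay}, and they agree for deterministic encoders. All binding
errors are zero when $\sM=1$.

\begin{define}
For $\epsilon,\delta\ge0$, the region $\cR(\epsilon,\delta)$ consists of the
nonnegative triples $(R_1,R_2,R_3)$ for which some sequence of codes satisfies
\begin{align*}
\frac{\log\sM}n\to R_1,\quad \frac{\log\sL}n\to R_2,\quad
\liminf_n\frac{H(M|Y^n)}n\ge R_3,\quad
\limsup_n\epsilon_A\le\epsilon,\quad \limsup_n\delta_D\le\delta .
\end{align*}
Using $H_\alpha$ in place of $H$ defines $\cR^\alpha(\epsilon,\delta)$.
\hfill$\square$
\end{define}

Thus $\cR(0,0)$ is the region denoted by $\cR^L_{(s,s)}$ in \cite{Hay}.

\begin{lem}\label{L-basic}
These regions are closed. A triple remains in a region when $R_2$ is increased
up to $R_1$ or $R_3$ is decreased. The region $\cR^\alpha(0,0)$ is convex. The
same statements hold for deterministic encoders, and when $x$ in \eqref{dD}
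ranges over words from a larger alphabet. \hfill$\square$
\end{lem}
\begin{IEEEproof}
A diagonal argument gives closedness, and monotonicity is clear. For convexity,
use two codes independently on two segments, with the sets
$\cD_{m_1}\times\cD_{m_2}$. The sizes multiply, the equivocations add, and the
verification errors at most add. For a fixed input, the probability of listing
$(m_1,m_2)$ is a product of two probabilities. It exceeds both binding errors
only if each factor does, and this happens for at most one pair $(m_1,m_2)$.
\end{IEEEproof}

\section{Information quantities and regions}\label{S-reg}
\subsection{Information quantities}
For $\alpha\in(1,\infty]$, we use the Augustin information $I^A_\alpha$
\cite{Csi,Nak} and its difference from the entropy:
\begin{align}
I^A_\alpha(P):=\inf_Q\sum_xP(x)D_\alpha(W_x\|Q),\qquad
F_\alpha(P):=H(X)_P-I^A_\alpha(P).
\end{align}
The next lemma is proved in Appendix \ref{A-F}.

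\begin{lem}\label{L-F}
(i) $F_\alpha$ is continuous and concave. It satisfies
$0\le F_\infty(P)\le F_\alpha(P)\le H(X|Y)_P$, and
$F_\alpha(P)\to H(X|Y)_P$ as $\alpha\downarrow1$.

(ii) For every input $X^n$, with $\bar P:=\frac1n\sum_iP_{X_i}$,
\begin{align}
H_\alpha(X^n|Y^n)\le\sum_{i=1}^n\E\,F_\alpha(P_{X_i|X^{i-1}})
\le nF_\alpha(\bar P). \label{chain}
\end{align}

(iii) If $X^n$ is uniform on a set $\cT$ of words of type $P$, then
$H_\alpha(X^n|Y^n)\ge\log|\cT|-nH(X)_P+nF_\alpha(P)$. \hfill$\square$
\end{lem}

Let $\mathcal K_\alpha$ be the convex hull of
$\{(H(X)_P,F_\alpha(P))\}_{P\in\cP(\cX)}$, which is compact. For
$0\le R_1\le\log|\cX|$, put
\begin{align}
\Gamma_\alpha(R_1):=\max\{r\mid(R_1,r)\in\mathcal K_\alpha\}.
\end{align}

\subsection{Regions}
For $P\in\cP(\cX_0)$, let $\mathcal A_P$ be the set of nonnegative triples with
$R_2\le R_1\le H(X)_P$ and $R_1-R_2\le I(X;Y)_P$. Write
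$b_P:=\min\{R_2,H(X|Y)_P\}$. We define
\begin{align}
\cS(\epsilon,\delta)&:=\bigcup_{P\in\cP(\cX_0)}
\Bigl\{(R_1,R_2,R_3)\in\mathcal A_P\Bigm|
R_3\le b_P+\epsilon\max\Bigl\{R_1-b_P,\frac{R_2-b_P}{1-\delta}\Bigr\}\Bigr\},
\label{Sed}\\
\cS_\alpha&:=\bigcup_{P\in\cP(\cX_0)}
\bigl\{(R_1,R_2,R_3)\in\mathcal A_P\bigm|R_3\le\min\{R_2,F_\alpha(P)\}\bigr\}.
\end{align}
The set $\cS:=\cS(0,0)$ is the region \eqref{main}. We call $\bW$
\emph{noiseless} when every measure $W_x$ with $x\in\cX_0$ takes only the values
$0$ and $1$.

\section{Results for secure list decoding with discrete input}\label{S-res}
\subsection{Statements of results}
We begin with the outer bounds.

\begin{thm}[Converse theorem]\label{T-conv}
Let $\epsilon+\delta<1$ and $\alpha\in(1,\infty]$. Then
$\cR(\epsilon,\delta)\subset\cS(\epsilon,\delta)$ and
$\cR^\alpha(\epsilon,\delta)\subset\cS_\alpha$. If $\bW$ is noiseless, then
$\cR(\epsilon,\delta)\subset\cS(\epsilon,0)$. \hfill$\square$
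\end{thm}

\begin{thm}[Direct theorem]\label{T-dir}
(i) For $\alpha\in(1,\infty]$, $P\in\cP(\cX_0)$, and $0\le R_1\le H(X)_P$,
\begin{align}
\bigl(R_1,\ \min\{R_1,H(X|Y)_P\},\ \min\{R_1,F_\alpha(P)\}\bigr)
\in\cR^\alpha(0,0). \label{corner}
\end{align}

(ii) Let $(R_1,R_2,R_3)\in\cS$ and $\tau>0$. Then
$(R_1,R_2,\max\{R_3-\tau,0\})\in\cR^\alpha(0,0)$ for all $\alpha>1$ close enough
to $1$.

(iii) Let $\epsilon+\delta<1$. If $\delta=0$ or $\bW$ is not noiseless, then
$\cS(\epsilon,\delta)\subset\cR(\epsilon,\delta)$. \hfill$\square$
\end{thm}

The two theorems are proved in Sections \ref{S-conv} and \ref{S-dir}. Together
they give our main result.

\begin{corollary}[Capacity region]\label{C-main}
For every channel with a finite input alphabet,
\begin{align}
\cR(0,0)=\cS .
\end{align}
More generally, for $\epsilon+\delta<1$, the region $\cR(\epsilon,\delta)$ equals
$\cS(\epsilon,\delta)$ if $\bW$ is not noiseless, and $\cS(\epsilon,0)$ if it
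is. \hfill$\square$
\end{corollary}

In particular, the achievable pairs $(R_1,R_2)$ do not depend on
$(\epsilon,\delta)$ in this range. Theorem \ref{T-conv}, \eqref{corner}, and
Lemma \ref{L-basic} also give the following.

\begin{corollary}\label{C-ren}
Let $\alpha\in(1,\infty]$, $\epsilon+\delta<1$, and
$\min\{R_1,\Ccom\}\le R_2\le R_1$. Then
$(R_1,R_2,R_3)\in\cR^\alpha(\epsilon,\delta)$ if and only if some
$P\in\cP(\cX_0)$ satisfies $R_1\le H(X)_P$ and
$0\le R_3\le\min\{R_1,F_\alpha(P)\}$. \hfill$\square$
\end{corollary}

The next two theorems are proved in Section \ref{S-other}. The first concerns
deterministic encoders, and the second concerns honest Alice.

\begin{thm}\label{T-det}
Assume (W2), $\alpha\in(1,\infty]$, and $\epsilon+\delta<1$. Let $R_1,R_3\ge0$.
Deterministic encoders achieve $(R_1,R_2,R_3)$ for some $R_2$, in the sense of
$\cR^\alpha(\epsilon,\delta)$, if and only if $R_1\le\log|\cX|$ and
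$R_3\le\Gamma_\alpha(R_1)$. \hfill$\square$
\end{thm}

\begin{thm}\label{T-weak}
(i) Assume (W2). If $\delta_D$ is replaced by $\delta_C$ in the definition of
$\cR(0,0)$, the region is still $\cS$.

(ii) If $\delta_D$ is replaced by $\delta_C'$, then $\cR(0,0)$ and all
$\cR^\alpha(0,0)$ with $\alpha\in(1,\infty]$ become the unbounded region
\begin{align}
\cS':=\{(R_1,R_2,R_3)\mid0\le R_3\le R_2\le R_1\le R_2+C(\bW)\}.
\end{align}
\hfill$\square$
\end{thm}

\subsection{Binary symmetric channel}\label{S-bsc}
Let the crossover probability be $p\in(0,1/2)$, and let $H_b$ be the binary
entropy. The uniform distribution maximizes all three bounds in \eqref{main}, so
\begin{align}
\cS=\{0\le R_3\le R_2\le R_1\le1,\ R_1-R_2\le1-H_b(p),\ R_3\le H_b(p)\}.
\end{align}
Mrs.\ Gerber's lemma \cite{WZ} gives
$\gamma_1(H_b(s))=H_b(s)+H_b(p)-H_b(s+p-2sp)$. This is smaller than the
stochastic optimum $\min\{H_b(s),H_b(p)\}$ for $0<s<1/2$. For example, when
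$p=s=0.1$, randomization raises the equivocation rate from $0.258$ to $0.469$.
On the other hand, $\cC^s$ contains triples with $R_3>R_2$. Hence
$\overline{\cC}\subsetneq\cS\subsetneq\overline{\cC^s}$.

For $1<\alpha<\infty$, Jensen's inequality gives
$I^A_\alpha(P)\le I_\alpha(X;Y)_P$, so $\Gamma_\alpha\ge\gamma_\alpha$. For this
channel the inequality is strict at every $R_1\in(0,1)$. Indeed, suppose that
equality holds, and take an optimal $U$ in \eqref{gam}. For each
$P=P_{X|U=u}$, Jensen's inequality is then tight at the minimizer
$q\propto(\sum_xP(x)w_x^\alpha)^{1/\alpha}$ of \eqref{sibson}. So either $P$ is
a point mass or $D_\alpha(W_0\|Q)=D_\alpha(W_1\|Q)$. The latter forces $Q$, and
then $P$, to be uniform. Thus $\gamma_\alpha(R_1)=R_1\gamma_\alpha(1)$, and the
concave function $\gamma_\alpha$ is linear with slope $\gamma_\alpha(1)<1$. But
its slope at $0$ is $1$, because $P=(1-s,s)$ has
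$I_\alpha(X;Y)_P=O(s)=o(H_b(s))$.

\subsection{Outline of proof of direct theorem}
The inner code draws a word $X^k$ of type $P$ and hashes it to a label $Z$ of
rate $R_1$. Hashing preserves the R\'enyi equivocation, up to the length of the
label (Lemma \ref{L-hash}). For each label we construct a bounded function whose
expectation recognizes that label (Lemma \ref{L-sign}). This function may be
very large, so one block does not give a reliable decision. We therefore fix $k$
and use many blocks, choosing their labels from a constant-composition code of
small relative distance (Lemma \ref{L-outer}). This proves \eqref{corner}. Time
sharing with an ordinary channel code gives the rest of $\cS$.

\section{Results for secure list decoding with continuous input}\label{S-cont}
Now let $W_{\tx}$ be defined for all $\tx$ in a set $\tilde\cX\supset\cX$.
Honest Alice uses the finite set $\cX$, and dishonest Alice may use all of
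$\tilde\cX$. Let $\tilde\cR$ and $\tilde\cR^\alpha$ be the vanishing-error
regions obtained when \eqref{dD} takes the supremum over $\tilde\cX^n$. The
former is $\cR^L_{(u,s)}$ in \cite{Hay}. That paper works under (W2) and the
following condition.
\begin{description}
\item[(W3)] ~There are a metric $d$ on $\tilde\cX$ and functions $\chi_{\tx}$ on
$\cY$ with $\E_{\tx}\chi_{\tx}=0$ and $\sup_{\tx}\E_{\tx}\chi_{\tx}^2<\infty$.
For $r>0$ and $t\in(0,1/2)$, they satisfy
$\sup\{\E_{\tx}2^{t(\chi_a-\chi_{\tx})}\mid a\in\cX,\ d(a,\tx)\ge r\}<1$.
\end{description}
We use a separation condition instead.
\begin{description}
\item[(W4)] ~For each $\theta>0$ there are a map $\pi:\tilde\cX\to\cX_0$ and
bounded measurable functions $\{\xi_a\}_{a\in\cX_0}$ on $\cY$ such that
$\E_a\xi_a=0$ and $\E_{\tx}\xi_a\ge\one\{\pi(\tx)\ne a\}-\theta$ for all
$a\in\cX_0$ and $\tx\in\tilde\cX$.
\end{description}

\begin{thm}\label{T-cont}
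Under (W4), $\tilde\cR=\cS$. Moreover, Theorem \ref{T-dir} (ii) holds with
$\tilde\cR^\alpha$ in place of $\cR^\alpha(0,0)$. \hfill$\square$
\end{thm}

The proof is in Section \ref{S-contproof}. The next lemma shows that the theorem
covers the channels treated in \cite{Hay}.

\begin{lem}\label{L-W4}
(i) Condition (W3) implies (W4). (ii) Every additive noise channel $Y=\tx+N$ on a
Euclidean space satisfies (W4), for every finite $\cX$ and every distribution of
$N$. \hfill$\square$
\end{lem}
\begin{IEEEproof}
(i) Fix $t=1/4$, and let $\pi(\tx)$ be a nearest point of $\cX_0$. If
$a\ne\pi(\tx)$, then $d(a,\tx)$ is at least half the minimum distance of
$\cX_0$. Hence some $\kappa>0$ satisfies
$\E_{\tx}2^{t(\chi_a-\chi_{\tx})}\le2^{-t\kappa\one\{\pi(\tx)\ne a\}}$ for all
$a$ and $\tx$. Let $\chi_a^B$ be $\chi_a$ clipped to $[-2B,2B]$. Then
$\chi^B_a\le\max\{\chi_a-\chi_{\tx},-B\}+\max\{\chi_{\tx},-B\}$. We apply
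Jensen's inequality to the first term and $\max\{u,-B\}\le u+u^2/B$ to the
second. This gives
\begin{align*}
\E_{\tx}\chi_a^B\le\frac1t\log\bigl(2^{-t\kappa\one\{\pi(\tx)\ne a\}}
+2^{-tB}\bigr)+\frac{\E_{\tx}\chi_{\tx}^2}B
=-\kappa\one\{\pi(\tx)\ne a\}+o(1)
\end{align*}
as $B\to\infty$, uniformly in $\tx$. Also $\E_a\chi_a^B\to0$. So
$\xi_a:=(\E_a\chi_a^B-\chi_a^B)/\kappa$ works for large $B$.

(ii) Choose a small vector $\omega$ such that $\varphi:=\E e^{i\omega\cdot N}$ is
nonzero and the points $e^{i\omega\cdot a}$, $a\in\cX$, are distinct. Put
$\xi_a(y):=c\,(1-\mathrm{Re}(e^{i\omega\cdot(y-a)}/\varphi))$. Then
$\E_{\tx}\xi_a=\frac c2|e^{i\omega\cdot\tx}-e^{i\omega\cdot a}|^2$. Let
$\pi(\tx)$ minimize this value over $a$, and take $c$ large.
\end{IEEEproof}

\section{Application to bit-string commitment}\label{S-com}
We recall the conversion in \cite[Section VIII]{Hay}. Let $f$ map the messages
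onto a set $\mathcal K$, with preimages of equal size. To commit to
$k\in\mathcal K$, Alice encodes a uniform element $M$ of $f^{-1}(k)$. To open,
she reveals $M$. The concealing parameter $\delta_E$ is the largest variational
distance between the output distributions of two elements of $\mathcal K$. The
\emph{commitment region} is the closure of the set of rate triples of
$(\sM,\sL,|\mathcal K|)$ attainable when $\epsilon_A$, $\delta_E$, and the
binding error vanish. We use two known facts.

\begin{proposition}[{\cite[Theorem 5 and Lemma 6]{Hay}}]\label{P-hash}
(i) Let $\sM$ be a power of $2$, let $\ell$ be an integer with
$1\le\ell\le\log\sM$, and let $\alpha\in(1,2]$. Some half of the messages
carries a map $f$ as above with $|\mathcal K|=2^{\ell-1}$ and
$\delta_E\le6\cdot2^{\beta(\ell-H_\alpha(M|Y^n))}$.
(ii) If $\delta_E\to0$, the rate of $|\mathcal K|$ is at most the equivocation
rate. \hfill$\square$
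\end{proposition}

\begin{thm}\label{T-com}
With stochastic encoders and the binding error $\delta_D$, the commitment region
is $\cS$. It is also $\cS$ against inputs from $\tilde\cX$ under (W4), and with
$\delta_C$ under (W2). With $\delta_C'$, it is $\cS'$. \hfill$\square$
\end{thm}
\begin{IEEEproof}
The converse follows from Proposition \ref{P-hash} (ii) and Theorems
\ref{T-conv}, \ref{T-weak}, and \ref{T-cont}. For the direct part, a constant $f$
suffices when $R_3=0$. Otherwise take $0<2\tau<R_3$. Theorems \ref{T-dir} (ii),
\ref{T-weak} (ii), and \ref{T-cont} give codes with R\'enyi equivocation rate at
least $R_3-\tau$ for some $\alpha\in(1,2]$. For $\delta_C$ we also use
\eqref{CD} below. Keep $2^{\lfloor\log\sM\rfloor}$ messages. By \eqref{E3}, this
lowers $H_\alpha$ by at most $1/\beta$. Apply Proposition \ref{P-hash} (i) with
$\ell=\lfloor n(R_3-2\tau)\rfloor$, and let $\tau\to0$.
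\end{IEEEproof}

Since $(\Ccom,\Ccom,\Ccom)\in\cS$, the rate $\Ccom$ can be committed with an
opening of the same rate. On the binary symmetric channel, deterministic encoders
need an opening of rate $1$ for this, by Section \ref{S-bsc}. Theorem
\ref{T-com} also gives the optimal commitment rate $C^B_{(w,s)}$ against honest
Alice, which \cite{Hay} left undetermined. Under (W2), it is $\Ccom$ for
$\delta_C$ and infinite for $\delta_C'$.

\section{Proof of converse theorem}\label{S-conv}
We first prove a list version of the strengthened Fano inequality of
\cite{LHV}, by the method of that paper.

\begin{lem}\label{L-fano}
Let $\{\cD_m\}$ be a decoder with list size $\sL$. Let $(M,X^n)$ have any
distribution under which $W_{X^n}(\cD_M)\ge1/n$ almost surely. Then
$H(M|Y^n)\le\log\sL+O(\sqrt n\log n)$, where the constant depends only on
$|\cX|$. \hfill$\square$
\end{lem}
\begin{IEEEproof}
Fix $s\in(0,1)$. For $x\in\cX^n$, let $\mathsf T_x$ apply the operator
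$f\mapsto(1-s)f+s\int f\,dW_{x_i}$ to the $i$th coordinate, for every $i$.
Reverse hypercontractivity \cite[Corollary 1.11]{MOS}, with exponents $0$ and
$s$, states that
\begin{align}
\E_x\log\mathsf T_xf\ge s^{-1}\log\E_xf^s \label{rh}
\end{align}
for bounded $f\ge0$. It is stated there for positive functions on finite spaces.
The general case follows by applying it to conditional expectations of $f+c$ on
finite product partitions, refining the partitions, and letting $c\downarrow0$.

Define $\mathsf T$ in the same way with $\mu$ in place of each $W_{x_i}$. Then
$\mathsf Tf\ge\mathsf T_xf$ for $f\ge0$, and
$\sum_m\mathsf T\one_{\cD_m}\le\sL(1+s|\cX|)^n$. Gibbs' inequality and
\eqref{rh} give
\begin{align*}
H(M|Y^n)\le\E\log\frac{\sL(1+s|\cX|)^n}{\mathsf T\one_{\cD_M}(Y^n)}
\le\log\sL+n\log(1+s|\cX|)+\frac{\log n}s .
\end{align*}
Take $s=n^{-1/2}$.
\end{IEEEproof}

\smallskip\noindent{\it Proof of Theorem \ref{T-conv}:}

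\step{1}{Classification of the transmitted word.}
Take a sequence of codes achieving $(R_1,R_2,R_3)$. In the encoder, replace each
letter outside $\cX_0$ by an independent random letter of $\cX_0$ with the same
output distribution. This changes neither the decoder nor the distribution of
$(M,Y^n)$. So we may assume $X^n\in\cX_0^n$.

Put $A:=W_{X^n}(\cD_M)$. Let $J=0$ if $A\le1/n$, let $J=1$ if
$1/n<A\le\delta_D$, and let $J=2$ otherwise. Since $J$ is a function of
$(M,X^n)$, conditioning on $J$ does not change the channel. Pass to a
subsequence along which $\Pr[J=j]\to p_j$. From $\E[1-A]\le\epsilon_A$, we
obtain
\begin{align}
p_0+(1-\delta)p_1\le\epsilon,\qquad\text{and hence}\qquad
p_2\ge1-\frac\epsilon{1-\delta}>0. \label{budget}
\end{align}
Let $\bar P_n:=\frac1n\sum_iP_{X_i|J=2}$. Along a further subsequence,
$\bar P_n$ converges to some $P\in\cP(\cX_0)$.

\step{2}{Bounds on $R_1$ and $R_1-R_2$.}
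For each input, at most one message is listed with probability above
$\delta_D$. So $M$ is a function of $X^n$ on the event $J=2$. Moreover,
$\Pr[M=m|J=2]\le1/(\sM\Pr[J=2])$. Therefore
\begin{align}
\log\sM-O(1)\le H(M|J=2)\le H(X^n|J=2)\le nH(X)_{\bar P_n}.
\end{align}
Lemma \ref{L-fano} applies conditionally on $J=2$, so
\begin{align}
\log\sM-\log\sL-o(n)\le I(M;Y^n|J=2)\le I(X^n;Y^n|J=2)\le nI(X;Y)_{\bar P_n}.
\end{align}
Thus $(R_1,R_2,R_3)\in\mathcal A_P$.

\step{3}{Bound on the Shannon equivocation.}
Concavity of the conditional entropy gives
$H(M|Y^n,J=2)\le H(X^n|Y^n,J=2)\le nH(X|Y)_{\bar P_n}$. Together with Lemma
\ref{L-fano}, this shows that the rate of $H(M|Y^n,J=j)$ is at most $R_1$,
$R_2$, and $b_P$ for $j=0,1,2$, respectively. Since
$H(M|Y^n)\le H(M|Y^n,J)+\log3$, we have
\begin{align}
R_3\le b_P+p_0(R_1-b_P)+p_1(R_2-b_P). \label{three}
\end{align}
By \eqref{budget}, this is at most the bound in \eqref{Sed}. If $\bW$ is
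noiseless, then $A\in\{0,1\}$. So $p_1=0$, and the triple lies in
$\cS(\epsilon,0)$.

\step{4}{Bound on the R\'enyi equivocation.}
By \eqref{E3}, $H_\alpha(M|Y^n)\le H_\alpha(M|Y^n,J=2)+O(1)$. The right-hand side
is at most $\log\sL+o(n)$ by Lemma \ref{L-fano}. It is also at most
$nF_\alpha(\bar P_n)+O(1)$ by \eqref{E2} and \eqref{chain}. Hence, for a triple
in $\cR^\alpha(\epsilon,\delta)$, we obtain $R_3\le\min\{R_2,F_\alpha(P)\}$.
\hfill\IEEEQED

\section{Proof of direct theorem}\label{S-dir}
In this section, $x$ and $y$ denote words of length $k$. The order $\alpha$ is
finite unless stated otherwise.

\subsection{Preparation}
The measures $W_a$, $a\in\cX$, span a finite-dimensional space, so finitely many
events separate the points of this space. Hence $\cY$ has a finite measurable
partition $\Pi$ with the following property. On $\Pi$, and on each refinement of
$\Pi$, the distributions $W_a$, $a\in\cX_0$, are distinct vertices of their
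convex hull. Separating each vertex from the others, we obtain bounded functions
$\xi_a$ with
\begin{align}
\E_a\xi_a=0,\qquad \E_{a'}\xi_a\ge1\quad(a,a'\in\cX_0,\ a'\ne a). \label{xi}
\end{align}
These are the functions of \cite[Lemma 4]{Hay}, up to sign and scale.

\begin{define}
An \emph{inner code} is a pair of random variables $(Z,X^k)$ on
$\cZ\times\cX^k$, where $\cZ$ is finite and $P_Z$ has rational values. An
\emph{$\eta$-test} for it is a family $\{g_z\}_{z\in\cZ}$ of bounded measurable
real functions on $\cY^k$ with two properties.
\begin{description}
\item[(T1)] ~For every word $x$ available to dishonest Alice and all $z\ne z'$,
we have $\E_xg_z\le1$ and $\E_xg_z+\E_xg_{z'}\le1$.
\item[(T2)] ~$\E\,g_Z(Y^k)\ge1-\eta$. \hfill$\square$
\end{description}
\end{define}

\subsection{Outer code}
\begin{lem}\label{L-outer}
Suppose that for infinitely many $k$ there is an inner code with
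$\log|\cZ|=O(k)$ that has an $\eta_k$-test, where $\eta_k\to0$. Suppose that
$R_1>0$, $R_2\le R_1$, and
\begin{align*}
\frac{H(Z)}k\to R_1,\qquad\limsup_k\frac{H(Z|Y^k)}k\le R_2,\qquad
\liminf_k\frac{H_\alpha(Z|Y^k)}k\ge R_3\ge0 .
\end{align*}
Then $(R_1,R_2,R_3)\in\cR^\alpha(0,0)$. If (T1) holds on $\tilde\cX^k$, the
triple lies in $\tilde\cR^\alpha$. If $X^k$ is a function of $Z$, deterministic
encoders suffice. \hfill$\square$
\end{lem}
\begin{IEEEproof}
Fix a large $k$, and put $\eta:=\max\{\eta_k,1/k\}$ and
$\Delta:=2+6\eta\log|\cZ|$. Then $\Delta=o(k)$, so $\Delta<H(Z)$. We use $N$
blocks, where $N\to\infty$ through the multiples of a common denominator of
$P_Z$. Other lengths are obtained by appending a bounded number of unused
letters.

\step{1}{Construction.}
The type class of $P_Z$ in $\cZ^N$ has $2^{NH(Z)-o(N)}$ elements. A Hamming ball
of radius $6\eta N$ has at most $2^N|\cZ|^{6\eta N}$ elements. So a greedy choice
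gives $\sM=\lceil2^{N(H(Z)-\Delta)}\rceil$ words of type $P_Z$ at pairwise
distance greater than $6\eta N$. These words are the messages. For
$m=(z_1,\dots,z_N)$, Alice draws the blocks independently from
$P_{X^k|Z=z_j}$. The set $\cD_m$ consists of the outputs $(y_1,\dots,y_N)$ with
\begin{align}
\sum_{j=1}^Ng_{z_j}(y_j)\ge(1-2\eta)N\qquad\text{and}\qquad
\prod_{j=1}^NP_{Z|Y^k}(z_j|y_j)\ge2^{-N(H(Z|Y^k)+1)}. \label{dec}
\end{align}
The second condition limits every list to $2^{N(H(Z|Y^k)+1)}$ messages. All
messages have the same type. So (T2) and the law of large numbers give
$\epsilon_A\to0$.

\step{2}{Binding.}
Fix any input and two distinct messages. By (T1), the expectations of their two
sums in \eqref{dec} add up to at most $2N-6\eta N$. So one of the expectations
is at most $(1-3\eta)N$. The output blocks are independent given the input.
Hoeffding's inequality gives $\delta_D\le\exp(-N\eta^2/(2G^2))\to0$, where
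$G:=\sup_{z,y}|g_z(y)|$.

\step{3}{Equivocation.}
Apply Lemma \ref{L-F} to the channel $z\mapsto P_{Y^k|Z=z}$. Part (iii), followed
by part (ii) for a single use of this channel, gives
\begin{align*}
H_\alpha(M|Y^{kN})\ge\log\sM-NH(Z)+NH_\alpha(Z|Y^k)
\ge N\bigl(H_\alpha(Z|Y^k)-\Delta\bigr).
\end{align*}
Divide by $kN$ and let $N\to\infty$. Then let $k\to\infty$ and use Lemma
\ref{L-basic}.
\end{IEEEproof}

As a first application, take an ordinary channel code of rate
$r\in(0,C(\bW))$ with vanishing error, and let $Z$ be its message. The indicators
of its disjoint decoding sets satisfy (T1) for every possible input. They also
satisfy (T2), and $H(Z|Y^k)=o(k)$ by Fano's inequality. By closedness,
\begin{align}
(r,0,0)\in\cR^\alpha(0,0)\quad\text{and}\quad(r,0,0)\in\tilde\cR^\alpha
\qquad(0\le r\le C(\bW)). \label{ord}
\end{align}

\subsection{Inner code}\label{S-inner}
Let $P\in\cP(\cX_0)$ have rational values, and let $k$ be a multiple of their
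common denominator. Let $0<R_1\le H(X)_P$. Let $\cT$ be a set of words of type
$P$ with $\log|\cT|=kH(X)_P-o(k)$. Take $|\cZ|=\lceil2^{kR_1}\rceil$, and let
$h:\cT\to\cZ$ be a uniformly random function. Each value of $h$ defines an inner
code in which $X^k$ is uniform on $\cT$ and $Z=h(X^k)$.

\begin{lem}\label{L-hash}
With probability at least $1/2$ over $h$,
\begin{align*}
H(Z)&=kR_1+o(k),\\
H(Z|Y^k)&\le k\min\{R_1,H(X|Y)_P\}+1,\\
H_\alpha(Z|Y^k)&\ge k\min\{R_1,F_\alpha(P)\}-o(k).
\end{align*}
\hfill$\square$
\end{lem}
\begin{IEEEproof}
The second line holds for every $h$, because
$H(Z|Y^k)\le H(X^k|Y^k)\le kH(X|Y)_P$ and $\log|\cZ|\le kR_1+1$. For the first
line, we use $H(Z)\ge-\log\sum_zP_Z(z)^2$ and
\begin{align}
\E_h\sum_zP_Z(z)^2\le|\cZ|^{-1}+|\cT|^{-1}. \label{coll}
\end{align}
For the third line, we use Rosenthal's inequality \cite{Ros}. It states that
independent nonnegative variables $S_j$ satisfy
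$\E(\sum_jS_j)^\alpha\le K^\alpha[(\sum_j\E S_j)^\alpha+\sum_j\E S_j^\alpha]$,
where $K$ depends only on $\alpha$. Let $p(x,y)$ be the joint density of
$(X^k,Y^k)$. Apply the inequality to
$p_h(z,y):=\sum_xp(x,y)\one\{h(x)=z\}$ and sum over $z$. Since
$u\mapsto u^{1/\alpha}$ is concave and subadditive,
\begin{align*}
\E_h\|p_h(\cdot,y)\|_\alpha
\le K\Bigl[|\cZ|^{1-\alpha}p(y)^\alpha+\sum_xp(x,y)^\alpha\Bigr]^{1/\alpha}
\le K\bigl[|\cZ|^{-\beta}p(y)+\|p(\cdot,y)\|_\alpha\bigr].
\end{align*}
Integration over $y$ gives
\begin{align}
\E_h2^{-\beta H_\alpha(Z|Y^k)}
\le K\bigl[|\cZ|^{-\beta}+2^{-\beta H_\alpha(X^k|Y^k)}\bigr]. \label{ros}
\end{align}
By Lemma \ref{L-F} (iii), $H_\alpha(X^k|Y^k)\ge kF_\alpha(P)-o(k)$. By Markov's
inequality, with probability at least $1/2$ the random quantities in
\eqref{coll} and \eqref{ros} are both at most four times their bounds. The claims
follow.
\end{IEEEproof}

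\subsection{Construction of the test}
The next lemma is the key step. For a word $x$ of type $P$, it constructs a
function whose expectation lies below the indicator of $x$ and equals it at $x$.

\begin{lem}\label{L-sign}
Assume $F_\alpha(P)<R_1\le H(X)_P$. There are bounded functions
$\{t_x\}_{x\in\cT}$ on $\cY^k$ with the following properties.

(i) $\E_xt_x=1$, and $\E_{x'}t_x\le0$ for every $x'\in\cX_0^k\setminus\{x\}$.

(ii) With probability at least $3/4$ over $h$, the functions
$g_z:=\sum_{x\in h^{-1}(z)}t_x$ form an $\eta_k$-test, where $\eta_k\to0$.
\hfill$\square$
\end{lem}
\begin{IEEEproof}
Let $a$ range over the support of $P$.

\step{1}{Definition of $t_x$.}
We have $\sum_aP(a)D_\infty(W_a\|W_P)\ge I^A_\alpha(P)>H(X)_P-R_1$. So there are
events $E_a$ with $W_a(E_a)>0$ and
\begin{align}
\rho:=\sum_aP(a)\log\frac{W_a(E_a)}{W_P(E_a)}>H(X)_P-R_1. \label{rho}
\end{align}
Put $e_a:=\one_{E_a}/W_a(E_a)$ and $B:=\max_a1/W_a(E_a)$. With the functions in
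\eqref{xi}, define
\begin{align}
t_x(y):=\prod_{i=1}^ke_{x_i}(y_i)
-B\sum_{i=1}^k\xi_{x_i}(y_i)\prod_{j\ne i}e_{x_j}(y_j). \label{tx}
\end{align}

\step{2}{Proof of (i) and (T1).}
For $x'\in\cX_0^k$, independence gives
\begin{align*}
\E_{x'}t_x=\prod_i\E_{x_i'}e_{x_i}-\psi_x(x'),\qquad
\psi_x(x'):=B\sum_i(\E_{x_i'}\xi_{x_i})\prod_{j\ne i}\E_{x_j'}e_{x_j}.
\end{align*}
Every term of $\psi_x(x')$ is nonnegative. At $x'=x$, the product is $1$ and
$\psi_x(x)=0$. If $x_i'\ne x_i$, then
$B\,\E_{x_i'}\xi_{x_i}\ge B\ge\E_{x_i'}e_{x_i}$, so the $i$th term alone is at
least the product. Hence
\begin{align}
-\psi_x(x')\le\E_{x'}t_x\le0\qquad(x'\ne x). \label{sand}
\end{align}
This proves (i). For every $h$ it gives
$\E_{x'}g_z\le\one\{x'\in h^{-1}(z)\}$, so (T1) holds on $\cX_0^k$. The output
distribution of any word in $\cX^k$ is a mixture of those of words in $\cX_0^k$.
So (T1) holds on $\cX^k$.

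\step{3}{Proof of (T2).}
Put $\bar e_a:=\int e_a\,dW_P>0$ and $\bar\xi_a:=\int\xi_a\,dW_P$. Each
$x'\in\cT$ has probability $2^{-kH(X)_P}$ under $P^k$, and each $x\in\cT$
satisfies $\prod_j\bar e_{x_j}=2^{-k\rho}$. Therefore
\begin{align*}
\sum_{x'\in\cT}\psi_x(x')\le2^{kH(X)_P}\sum_{x'\in\cX_0^k}P^k(x')\psi_x(x')
=2^{kH(X)_P}B\sum_i\bar\xi_{x_i}\prod_{j\ne i}\bar e_{x_j}
\le B'k\,2^{k(H(X)_P-\rho)},
\end{align*}
where $B':=B\max_a\bar\xi_a/\bar e_a$. For a fixed $h$, (i) and \eqref{sand} give
\begin{align*}
0\le1-\E\,g_Z(Y^k)\le\frac1{|\cT|}\sum_{x,x'\in\cT:\,x\ne x'}
\one\{h(x)=h(x')\}\,\psi_x(x').
\end{align*}
The mean of the right-hand side over $h$ is at most
$B'k\,2^{k(H(X)_P-R_1-\rho)}$, which tends to $0$ by \eqref{rho}. Markov's
inequality completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{T-dir}}\label{S-dirproof}
\step{1}{Proof of (i).}
First let $P$ be rational and not a point mass. Then $I(X;Y)_P>0$, so
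$F_\alpha(P)<H(X)_P$. Let $F_\alpha(P)<R_1\le H(X)_P$, and let $\cT$ be the whole
type class. Some $h$ satisfies the conclusions of both Lemma \ref{L-hash} and
Lemma \ref{L-sign}. So Lemma \ref{L-outer} gives \eqref{corner}.

Letting $R_1\downarrow F_\alpha(P)$, we obtain the triple whose three entries
equal $F_\alpha(P)$. Time sharing with $(0,0,0)$ gives \eqref{corner} for
$R_1\le F_\alpha(P)$. Continuity and closedness extend \eqref{corner} to every
$P\in\cP(\cX_0)$. The case $\alpha=\infty$ follows from \eqref{E1} and
$F_\alpha\ge F_\infty$, by letting $\alpha\to\infty$.

\step{2}{Proof of (ii).}
Let $P$ satisfy \eqref{main}. Put $b:=\max\{R_3,R_1-I(X;Y)_P\}$ and $r:=R_1-b$.
Then $R_3\le b\le\min\{R_2,H(X|Y)_P\}$ and $0\le r\le I(X;Y)_P$. If $b=0$, the
claim follows from \eqref{ord} and Lemma \ref{L-basic}. Otherwise put
$\lambda:=b/H(X|Y)_P$. By \eqref{corner}, \eqref{ord}, and convexity,
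$\cR^\alpha(0,0)$ contains
\begin{align}
\lambda\bigl(H(X|Y)_P+r,\ H(X|Y)_P,\ F_\alpha(P)\bigr)+(1-\lambda)(r,0,0)
=\bigl(R_1,\ b,\ \lambda F_\alpha(P)\bigr). \label{share}
\end{align}
As $\alpha\downarrow1$, the last entry tends to $b$. Lemma \ref{L-basic} now
gives (ii). Since $H\ge H_\alpha$, it also gives $\cS\subset\cR(0,0)$.

\step{3}{Proof of (iii) for the first term of the maximum in \eqref{Sed}.}
Fix a triple in $\mathcal A_P$. By Step 2, there are codes $(P_m,\cD_m)$ with
rates $(R_1,R_2,b_P)$ and vanishing errors. Let Alice toss an independent coin
and, with probability $\epsilon$, send a fixed word instead. Then
$\epsilon_A\le\epsilon+o(1)$, and $\delta_D$ is unchanged. Conditioning on the
coin shows that the equivocation rate is at least
$\epsilon R_1+(1-\epsilon)b_P$. When $\delta=0$, the first term of the maximum is
the larger one, and the proof is complete.

\step{4}{An event of probability about $\delta$ that Alice cannot make more
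likely.}
Assume that $\delta>0$ and $\bW$ is not noiseless. Take $a\in\cX_0$ and a finite
refinement of $\Pi$ on which $W_a$ is not a point mass. Some cell $S$ with
$W_a(S)>0$ has $\sigma:=\max_{a'\in\cX}W_{a'}(S)<1$. Otherwise each such cell
would carry the whole mass of another extreme letter, and $W_a$ would be a
mixture of these letters on the partition.

Take $\ell$ segments of length $j$. Let $E$ be the event that, in some segment,
all outputs lie in $S$. The maximum of the probability of $E$ over all inputs is
$1-(1-\sigma^j)^\ell$, and a constant word $u$ attains it. A suitable $\ell$ puts
this value in $[\delta-\sigma^j,\delta]$. Let $j\to\infty$ so slowly that
$j\ell=o(n)$.

\step{5}{Proof of (iii) for the second term of the maximum.}
Since $R_1-R_2\le C(\bW)$, there are ordinary channel codes with $\sG\le\sM$
codewords, rate tending to $R_1-R_2$, and vanishing maximal error. Divide the
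messages into $\sG$ groups of size at most $\lceil\sM/\sG\rceil$. Let
$\mathcal G_m$ be the decoding set of the group of $m$.

Alice first sends $u$. Then, with probability $\lambda:=\epsilon/(1-\delta)$, she
sends the codeword of her group, and otherwise she uses $P_m$. Bob uses the sets
\begin{align*}
(\cY^{j\ell}\times\cD_m)\cup(E\times\mathcal G_m).
\end{align*}
His list has at most $\sL+\lceil\sM/\sG\rceil$ elements, so the list rate is
$R_2$. For every input, the second set adds at most $\delta$ to the probability
of listing a message. So $\delta_D\le\delta+o(1)$. Also
$\epsilon_A\le\lambda(1-\delta)+o(1)=\epsilon+o(1)$. When Alice sends the
codeword of her group, the equivocation is at least $\log\sM-\log\sG$. Hence the
equivocation rate is at least $\lambda R_2+(1-\lambda)b_P$, as required.
\hfill\IEEEQED

\section{Proofs of Theorems \ref{T-det} and \ref{T-weak}}\label{S-other}
\subsection{Proof of Theorem \ref{T-det}}
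If $\epsilon_A+\delta_D<1$, a deterministic encoder is injective. Then
$\log\sM=\sum_iH(X_i|X^{i-1})$ and $H_\alpha(M|Y^n)=H_\alpha(X^n|Y^n)$. The point
\begin{align*}
\frac1n\sum_{i=1}^n\bigl(H(X_i|X^{i-1}),\ \E\,F_\alpha(P_{X_i|X^{i-1}})\bigr)
\end{align*}
lies in the compact set $\mathcal K_\alpha$. So \eqref{chain} gives the converse.

For the direct part, let $\alpha$ be finite, and let $P$ be rational and not a
point mass. Let $Z=X^k$ be uniform on the type class of $P$. By Lemma
\ref{L-sign} (i), the functions $g_z:=t_z$ form a $0$-test. Lemmas \ref{L-F}
(iii) and \ref{L-outer} show that deterministic encoders achieve
$(H(X)_P,H(X|Y)_P,F_\alpha(P))$ with vanishing errors. This extends to all $P$
and to $\alpha=\infty$ as in Step 1 of Section \ref{S-dirproof}. Lemma
\ref{L-basic} then gives every pair on or below the graph of $\Gamma_\alpha$.
\hfill\IEEEQED

\subsection{Proof of Theorem \ref{T-weak}}
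\step{1}{Proof of (i).}
If $W_x(\cD_m)>\delta_D$, every other message is listed with probability at most
$\delta_D$ on input $x$. By Markov's inequality, the remaining words have
$P_m$-probability at most $\epsilon_A/(1-\delta_D)$. Hence
\begin{align}
\delta_C\le\delta_D+\frac{\epsilon_A}{1-\delta_D}, \label{CD}
\end{align}
and $\cS$ is achievable. For the converse, set $J=2$ when
$W_{X^n}(\cD_M)>\frac12\ge\max_{m'\ne M}W_{X^n}(\cD_{m'})$, and $J=0$ otherwise.
Then $\Pr[J=0]\le2\epsilon_A+2\delta_C\to0$, and $M$ is a function of $X^n$ on
the event $J=2$. By (W2), $X^n$ already lies in $\cX_0^n$. So Steps 2 and 3 of
Section \ref{S-conv} apply with $p_2=1$.

\step{2}{Proof of (ii).}
Fano's inequality for lists gives $H(M|Y^n)\le1+\log\sL+\epsilon_A\log\sM$. Also
$\log\sM-H(M|Y^n)\le nC(\bW)$. These two bounds give the converse.

For the direct part, we use the identification theorem of Ahlswede and Dueck
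\cite{AD}. For a discrete memoryless channel of positive capacity, it provides
$c>0$ and stochastic codes of length $\ell$ with at least $2^{2^{c\ell}}$
messages, such that $\epsilon_A$ and $\delta_C'$ vanish as $\ell\to\infty$. The
list size is not restricted there. We apply it to the channel quantized by $\Pi$
with $\ell=\lceil\sqrt n\rceil$, which accommodates $\sM=\lceil2^{nR_1}\rceil$
messages. Let $\mathcal I_m$ be its decoding sets.

Form $\sG$ groups as in Step 5 of Section \ref{S-dirproof}. Alice sends the
codeword of the group of $m$, followed by the identification word of $m$. Bob
uses $\mathcal G_m\times\mathcal I_m$. Then $\epsilon_A$ and $\delta_C'$ vanish,
and the list size is at most $\lceil\sM/\sG\rceil$. At most $\sG|\cX|^\ell$ input
words are used, so the integral of $\max_mp(m,y)$ is at most
$\sG|\cX|^\ell/\sM$. Hence $H_\infty(M|Y^{n+\ell})\ge nR_2-o(n)$.
\hfill\IEEEQED

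\section{Proof of Theorem \ref{T-cont}}\label{S-contproof}
The converse follows from $\tilde\cR\subset\cR(0,0)$. For the direct part, let
$P$ be rational and not a point mass, and let $H(X|Y)_P<R_1\le H(X)_P$. We show
for finite $\alpha$ that
\begin{align}
(R_1,H(X|Y)_P,F_\alpha(P))\in\tilde\cR^\alpha. \label{goal}
\end{align}
Closedness extends \eqref{goal} to all $P$ and to $R_1=H(X|Y)_P$. The theorem
then follows from \eqref{ord} and \eqref{share}.

Condition (W4) has a slack $\theta$, which \eqref{tx} would amplify
exponentially. We therefore replace the products in \eqref{tx} by weights whose
sum over a bin is at most one.

\step{1}{Choice of parameters.}
Choose $\sigma>0$ and $r$ with $H(X)_P-R_1+\log(1+\sigma)\le r<I(X;Y)_P$. For
$a$ in the support of $P$, put $e_a:=\sigma+w_a/w_P$, with $0/0:=0$. Then
$\sigma\le e_a\le\sigma+1/P(a)$ and $\sum_aP(a)e_a\le1+\sigma$ everywhere. For
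$x$ of type $P$, put $v_x(y):=2^{-kr}\prod_ie_{x_i}(y_i)$. Summing over the type
class gives
\begin{align}
\sum_xv_x(y)\le2^{k(H(X)_P-r)}(1+\sigma)^k\le2^{kR_1}. \label{sumv}
\end{align}
The number $\tau_k:=\E_x[2/(2+v_x)]$ is the same for all $x$ of type $P$. It
tends to $0$ by the law of large numbers, because
$\sum_aP(a)\E_a\log e_a\ge I(X;Y)_P>r$.

For $\nu>0$, take $\pi$ and $\xi_a$ from (W4) with $\theta=\nu^2$, and put
$\Xi:=\sup_{a,y}|\xi_a(y)|$. Let $\nu=\nu_k$ tend to $0$ so slowly that
$\tau_k\Xi/\nu\to0$. A greedy choice gives a set $\cT$ of words of type $P$ with
pairwise Hamming distance $d_H>2\nu k$ and $\log|\cT|=kH(X)_P-o(k)$. We use the
inner code of Section \ref{S-inner} with this set.

\step{2}{Definition of the test.}
For $x\in\cT$, put
\begin{align*}
f_x:=\frac{v_x}{1+\sum_{x'\in\cT:\,h(x')=h(x)}v_{x'}}.
\end{align*}
The sum of $f_x$ over a bin $h^{-1}(z)$ is at most $1$. Let $f_x^{(i)}$ be $f_x$
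with its $i$th argument replaced by a fixed element of $\cY$. With
$B:=(\sup_{a,y}e_a(y)/\sigma)^2$, we have $f_x/B\le f_x^{(i)}\le Bf_x$. Define
\begin{align}
t_x(y):=f_x(y)-\frac B{\nu k}\sum_{i=1}^k\xi_{x_i}(y_i)f_x^{(i)}(y),\qquad
g_z:=\sum_{x\in h^{-1}(z)}t_x-B^2\nu .
\end{align}

\step{3}{Proof of (T1).}
Let $\tx\in\tilde\cX^k$, and apply $\pi$ letter by letter. Since $f_x^{(i)}$ does
not depend on $y_i$, (W4) gives
\begin{align*}
\E_{\tx}\bigl[\xi_{x_i}(Y_i)f_x^{(i)}\bigr]
\ge\bigl(B^{-1}\one\{\pi(\tx_i)\ne x_i\}-B\nu^2\bigr)\E_{\tx}f_x.
\end{align*}
Hence
\begin{align*}
\E_{\tx}t_x\le\Bigl(1-\frac{d_H(x,\pi(\tx))}{\nu k}+B^2\nu\Bigr)\E_{\tx}f_x .
\end{align*}
Summing over a bin shows that $\E_{\tx}g_z\le1$. It also shows that
$\E_{\tx}g_z\le0$ unless the bin contains a word within distance $\nu k$ of
$\pi(\tx)$. The set $\cT$ contains at most one such word, so (T1) holds.

\step{4}{Proof of (T2).}
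Suppose that $x\in\cT$ is sent. Since $\E_a\xi_a=0$, we have
$\E_xt_x=\E_xf_x$. Each other word $x'$ in its bin satisfies
$t_{x'}\ge-(B^2\Xi/\nu)f_{x'}$, and these $f_{x'}$ sum to at most $1-f_x$.
Therefore
\begin{align}
1-\E\,g_Z(Y^k)\le B^2\nu+\Bigl(1+\frac{B^2\Xi}\nu\Bigr)
\E\bigl[1-f_{X^k}(Y^k)\bigr]. \label{last}
\end{align}
We have $1-f_x=(1+\Sigma)/(1+\Sigma+v_x)$, where $\Sigma$ is the sum of $v_{x'}$
over the other words in the bin. This expression is increasing and concave in
$\Sigma$, and $\E_h\Sigma\le1$ by \eqref{sumv}. So the mean over $h$ of
$\E[1-f_{X^k}(Y^k)]$ is at most $\tau_k$. With probability at least $3/4$, this
quantity is at most $4\tau_k$, and then the right-hand side of \eqref{last}
tends to $0$. Some such $h$ also satisfies Lemma \ref{L-hash}. Lemma
\ref{L-outer} now gives \eqref{goal}. \hfill\IEEEQED

\section{Conclusion}
We have determined the capacity region of secure list decoding with stochastic
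encoders for channels with a finite input alphabet, for all
$\epsilon+\delta<1$. With vanishing errors, the region is \eqref{main}. The same
region holds against a larger input space under (W4), and for bit-string
commitment. Against honest Alice, the answer depends on whether her false message
may depend on her private randomness.

For the R\'enyi equivocation, we have found the trade-off between $R_1$ and
$R_3$ for stochastic encoders, and under (W2) for deterministic encoders. In both
cases it is governed by the Augustin information rather than by Sibson's
information.

Two problems remain open. The first is the R\'enyi region for
$R_2<\min\{R_1,\Ccom\}$, where we have not shown the outer bound $\cS_\alpha$ to
be tight. The second is the region of deterministic encoders on redundant
channels.

\appendices
\section{Proof of Lemma \ref{L-F}}\label{A-F}
\step{1}{Preparation.}
For a nonnegative integrable function $q$ on $\cY^n$ and $x\in\cX^n$, put
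\begin{align*}
\Lambda_q(x):=\bigl(\E_x[(q/w_x)^{1-\alpha}]\bigr)^{1/(1-\alpha)}.
\end{align*}
This is the power mean of $q/w_x$ of order $1-\alpha<0$. For $\alpha=\infty$, it
is the essential infimum under $W_x$. It is increasing and positively homogeneous
in $q$. By the reverse Minkowski inequality, it is superadditive in $q$, for sums
and for integrals. If $q$ is the density of a distribution $Q$, then
$\Lambda_q(x)=2^{-D_\alpha(W_x\|Q)}$. Hence
\begin{align}
F_\alpha(P)&=\sup_q\sum_xP(x)\log\frac{\Lambda_q(x)}{P(x)}, \label{Fq}\\
H_\alpha(X^n|Y^n)&=\sup_q\log\Bigl(\E\Bigl[\Bigl(
\frac{\Lambda_q(X^n)}{P_{X^n}(X^n)}\Bigr)^{1-\alpha}\Bigr]\Bigr)^{1/(1-\alpha)},
\label{Hq}
\end{align}
where $q$ ranges over probability densities. The second line follows from
\eqref{ari}, with the same convention for $\alpha=\infty$.

\step{2}{Proof of (i).}
The function $(p,v)\mapsto p\log(v/p)$ is jointly concave and nondecreasing in
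$v$, and $\Lambda_q(x)$ is concave in $q$. So the sum in \eqref{Fq} is jointly
concave in $(P,q)$, and $F_\alpha$ is concave.

For $\tau\in(0,1)$, replace $q$ by $(1-\tau)q+\tau|\cX|^{-1}\sum_xw_x$. This
increases each $D_\alpha(W_x\|Q)$ by at most $-\log(1-\tau)$, and puts it in
$[0,\log(|\cX|/\tau)]$. So $I_\alpha^A$ is a uniform limit of Lipschitz
functions, and is continuous.

The R\'enyi divergence is nondecreasing in its order. Hence
$I^A_\alpha\le I^A_\infty$, and
\begin{align*}
I(X;Y)_P\le I^A_\alpha(P)\le\sum_xP(x)D_\alpha(W_x\|W_P)\le H(X)_P,
\end{align*}
where the last step uses $w_x/w_P\le1/P(x)$. The same bound shows that the sum
tends to $I(X;Y)_P$ as $\alpha\downarrow1$.

\step{3}{Proof of (ii).}
Let $q$ be a probability density on $\cY\times\cY^{n-1}$ with first marginal
$q_1$. For $x_1\in\cX$, put $r_{x_1}(y'):=\Lambda_{q(\cdot,y')}(x_1)$. Fubini's
theorem and superadditivity give
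\begin{align*}
\Lambda_q(x_1,x')=\Lambda_{r_{x_1}}(x'),\qquad
\int r_{x_1}\,d\mu^{n-1}\le\Lambda_{q_1}(x_1).
\end{align*}
Normalize $r_{x_1}$ to a probability density $q'$, which is arbitrary if the
integral is zero. Then
$\Lambda_q(x_1,x')\le\Lambda_{q_1}(x_1)\Lambda_{q'}(x')$. By induction, there are
probability densities $q[x^{i-1}]$ on $\cY$ with
$\Lambda_q(x^n)\le\prod_i\Lambda_{q[x^{i-1}]}(x_i)$.

A power mean of negative order is at most the geometric mean. So the expression
under the supremum in \eqref{Hq} is at most
\begin{align*}
\E\log\frac{\Lambda_q(X^n)}{P_{X^n}(X^n)}
\le\sum_i\E\log\frac{\Lambda_{q[X^{i-1}]}(X_i)}{P_{X_i|X^{i-1}}(X_i|X^{i-1})}
\le\sum_i\E\,F_\alpha(P_{X_i|X^{i-1}}),
\end{align*}
by \eqref{Fq}. Concavity gives the second inequality in \eqref{chain}.

\step{4}{Proof of (iii).}
In \eqref{Hq}, take the density of $Q^n$. Then
$\log\Lambda_q(x^n)=-n\sum_aP(a)D_\alpha(W_a\|Q)$ for every $x^n\in\cT$. Hence
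$H_\alpha(X^n|Y^n)\ge\log|\cT|-n\sum_aP(a)D_\alpha(W_a\|Q)$. Optimizing over $Q$
gives (iii). \hfill\IEEEQED

\end{document}
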